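# Releasing Direction While Hiding Turns: Brownian Noise Is Universally Optimal on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

A vehicle's attitude is the running product of its turns, so hiding one turn requires noise that is correlated across all later headings. We find the asymptotically optimal noise for this problem, simultaneously for every continuous loss. Suppose that $T$ directions are released under $\rho$-zero-concentrated differential privacy, and that one turn may change by $\theta$. Put $\tau=\theta^2\ln^2T/(2\pi^2\rho)$. On every compact connected Lie group, we give a streaming mechanism whose error at each step is exactly a Brownian motion run for time $(1+o(1))\tau$. Our main result is a converse on spheres of every dimension and on the unit quaternions. As $T\to\infty$ with $\tau$ fixed, the output of *any* private mechanism at a typical time is a post-processing of this Brownian observation. The optimal mean resultant length on $\mathbb S^d$ is therefore $e^{-d\tau/2}$, and no private mechanism has von Mises–Fisher or Bingham errors of any fixed positive concentration.

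## 1 Introduction

Formation control, maneuver classification and tracking consume the same published headings, but they penalize errors differently. The publisher must choose one noise distribution for all of them.

Anonymous (2027) adds independent von Mises–Fisher (vMF) or Bingham noise to each direction. That paper supports the choice by maximum entropy and by a single-release bound on angular error. Its guarantee hides the displacement of a waypoint, which alters two headings. We consider a more demanding secret, a *turn*, which rotates every later heading. An adversary can average away independent heading noise and find the turn, so the noise must be correlated. Remark 15 of that paper notes that the known correlated-noise techniques are Euclidean. This leaves a basic question:

> *Which noise should be added to a stream of directions, and does the answer depend on the task that consumes them?*

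For long streams the answer is Brownian noise, for every task scored by a continuous per-step loss. There are three contributions.

1. **We construct correlated noise on noncommutative groups.** The mechanism is causal, its Rényi bound has a closed form, and its error law is exactly a heat kernel (Theorem 1).
2. **We prove that every mechanism contains this noise.** The converse covers offline, biased and data-dependent mechanisms, arbitrary continuous losses, and every sphere $\mathbb S^d$ (Theorem 2).
3. **We derive exact limits.** We obtain the optimal mean resultant length and angular error, and we rule out vMF and Bingham errors (Corollaries 3 and 4). For ordinary continual counting, Gaussian noise is asymptotically optimal for all monotone losses of polynomial growth at once (Corollary 5).

## 2 Related Work

**Continual counting.** Tree mechanisms are due to Dwork et al. (2010) and Chan et al. (2011). Fichtenberger et al. (2023) use the square-root factorization, and Dvijotham et al. (2024) combine factorizations with trees. Our mechanism is a group version of that combination. The factorization norm of the counting matrix is $(\ln T)/\pi+0.70\ldots+o(1)$ (Henzinger et al., 2027).

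The closest lower bounds are those of Bairaktari et al. (2026) and Harrison & Leeman (2026). They determine maximum and squared error on the real line up to constant factors, over all mechanisms. We share their strategy of accumulating evidence along a path in a tree and applying group privacy. Our conclusion concerns the whole error distribution, with no constant lost.

**Manifold and directional DP.** Weggenmann & Kerschbaum (2021), Reimherr et al. (2021) and Jiang et al. (2023) privatize a single point. Chang et al. (2026) derive the Rényi privacy of Brownian motion from the Harnack inequality of Wang (1997). We use their bound.

**Universal optimality.** Ghosh et al. (2009) prove that one mechanism serves all monotone losses for a single count under pure DP. Brenner & Nissim (2010) show that this fails for sums and histograms. Gaussian noise is near-optimal among unbiased mechanisms (Nikolov & Tang, 2024) and asymptotically optimal among additive mechanisms in high dimension (Wei et al., 2026). Our theorem is named after the statistical convolution theorem of Hájek (1970). Its test statistic uses the classical fact that the Hilbert transform of a jump has a logarithmic peak (Lukács, 1920).

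## 3 Preliminaries

### 3.1 Differential privacy

A mechanism $\mathcal M$ is $\rho$-zCDP if $D_\alpha(\mathcal M(g)\|\mathcal M(g'))\le\alpha\rho$ for all adjacent $g,g'$ and all Rényi orders $\alpha>1$. If $g,g'$ are joined by $k$ adjacent steps, group privacy (Bun & Steinke, 2016) and Hölder's inequality give

$$\Pr[\mathcal M(g)\in E]\le\big(e^{\alpha k^2\rho}\Pr[\mathcal M(g')\in E]\big)^{1-1/\alpha}.\tag{1}$$

Let $G$ be a compact connected Lie group with a bi-invariant metric and Lie algebra $\mathfrak g$. The input is a stream of turns $g_1,\dots,g_T\in G$. The attitude is $P_t=g_1\cdots g_t$, with $P_0=e$. Two streams are **adjacent** if they differ in one turn, by distance at most $\theta$.

### 3.2 Spheres and Brownian noise

The lower bound concerns two settings, both with $X$ a unit sphere $\mathbb S^d$.

- **Headings:** $G=SO(d+1)$ acts on $X=\mathbb S^d$, $d\ge1$, with $\langle\xi,\zeta\rangle=\frac12\operatorname{tr}\xi^\top\zeta$. A plane rotation by angle $r\le\pi$ has length $r$.
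- **Orientations:** $G=X=\mathbb S^3$, the unit quaternions, acting by left multiplication. Losses invariant under $q\mapsto-q$ describe attitudes in $SO(3)$.

The direction at time $t$ is $x_t=P_to$, for a fixed $o\in X$.

Brownian motion always has generator half the Laplacian. Let $B_u$ be Brownian motion on $G$ at time $u$, started at $e$. Its law is invariant under conjugation, and $B_ux$ has the heat-kernel law on $X$ centered at $x$.

On a compact manifold with $\operatorname{Ric}\ge-k_0$, $k_0>0$, the time-$u$ Brownian laws started at two points at distance $r$ satisfy (Wang, 1997; Chang et al., 2026)

$$D_\alpha\le\frac{\alpha k_0r^2}{2(1-e^{-k_0u})}\le\frac{\alpha r^2(1+k_0u)}{2u}.\tag{2}$$

### 3.3 Notation

The group and $\rho>0$ are fixed, $T\to\infty$, and $\theta$ may depend on $T$. Put

$$\sigma_T=\frac{\ln T}{\pi\sqrt{2\rho}},\qquad\tau_T=\theta^2\sigma_T^2.$$

A *task* is a compact metric space $\mathcal Y$ of decisions with a continuous loss $\ell:X\times\mathcal Y\to\mathbb R$. With $dz$ the uniform probability measure, define

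$$\ell_\tau(z,y)=\mathbb E\,\ell(B_\tau z,y),\qquad r_\tau(\ell)=\int_X\min_y\ell_\tau(z,y)\,dz.$$

The heat kernel is symmetric, so $r_\tau(\ell)$ is the Bayes risk of an observer who sees $B_\tau x$ for uniform $x$.

## 4 Method: The Brownian Tree Mechanism (BTM)

Fix an arity $b\ge2$. Let $\Phi$ be the $b\times b$ lower-triangular Toeplitz matrix with first column $f_k=4^{-k}\binom{2k}k$. Its square is the lower-triangular all-ones matrix. Its rows and columns have squared norm at most

$$\gamma_b=\sum_{k<b}f_k^2=\frac{\ln b}\pi+O(1).$$

Obtain $\Sigma$ from $\Phi\Phi^\top/\gamma_b$ by raising each diagonal entry to $1$. Give $G^b$ the right-invariant metric whose inner product at the identity is $\sum_{i,i'}(\Sigma^{-1})_{ii'}\langle\xi_i,\zeta_{i'}\rangle$. Brownian motion for this metric is our correlated noise.

**Algorithm 1 (BTM).** *Input:* the turns, a noise time $\tau$, and the least $L$ with $T<b^L$.

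1. For each level $j=1,\dots,L$ and each multiple $r$ of $b^{L-j+1}$, draw an independent Brownian sample $Z^{j,r}\in G^b$, started at the identity and run for time $\tau/L$.
2. At time $t$, let $i_1,\dots,i_L$ be the base-$b$ digits of $t$, and put $t_j=b^{L-j}\lfloor t/b^{L-j}\rfloor$.
3. Release the left-to-right product $\displaystyle\hat P_t=\prod_{j=1}^L\Big(Z^{j,t_{j-1}}_{i_j}\,P_{t_{j-1}}^{-1}P_{t_j}\Big)$.

The release at time $t$ uses only $g_1,\dots,g_t$. Correlation can make $G^b$ negatively curved. The tree runs each diffusion for the short time $\tau/L$, so this curvature costs nothing in the limit.

## 5 Privacy Analysis

### 5.1 Closed-form Rényi DP

**Theorem 1 (Exact Brownian error).** *There is a constant $k_0=k_0(G,b)$ such that BTM is zCDP with parameter*

$$\frac{(\theta L\gamma_b)^2}{2\tau}\Big(1+\frac{k_0\tau}L\Big).$$

*For every stream and every $t$, $\hat P_t$ has the law of $B_\tau P_t$. If $\tau_T$ is bounded and $b\to\infty$ slowly enough, BTM is $\rho$-zCDP with noise time $(1+o(1))\tau_T$.*

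*Proof sketch.* One turn moves the starting point of one diffusion per level, by at most $\theta\gamma_b$. See Appendix A.1. □

For comparison, perturbing each turn independently, with the usual Gaussian calibration, accumulates noise time $\theta^2T/(2\rho)$.

### 5.2 Universal optimality

**Theorem 2 (Convolution theorem).** *Consider headings or orientations, and suppose $\tau_T\to\tau\in(0,\infty)$. Fix a task $(\mathcal Y,\ell)$, and draw the turns independently from Haar measure.*

*(a) Every sequence of $\rho$-zCDP mechanisms with outputs $(y_t)\in\mathcal Y^T$, causal or not, satisfies*

$$\mathbb E\Big(r_\tau(\ell)-\frac1T\sum_{t=1}^T\ell(x_t,y_t)\Big)_+\longrightarrow0.$$

*(b) For such mechanisms and uniformly random $t$, every weak limit of the law of $(x_t,y_t)$ comes from a Markov chain $x\to B_\tau x\to y$.*

*(c) BTM followed by a per-step decision rule has expected average loss tending to $r_\tau(\ell)$. If $\mathcal Y=X$ and $\ell$ depends only on the angle, then $r_\tau(\ell)$ is also the limit of the minimax expected average loss over worst-case streams.*

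*Proof sketch.* Average finitely many spherical harmonics over nested time intervals around a random time. This gives a martingale. If its quadratic variation is too small, a Hilbert transform detects a planted turn (Lemma 7).

That argument tests one axis at all time scales. On a noncommutative group we must also exclude mechanisms that favor different axes at different scales. We do this by applying the circle case to strings whose letters are entire substrings (Lemma 8). A convexity argument then converts quadratic variation into heat smoothing (Lemma 9). The full proof is in Appendices A.2 and B. □

### 5.3 Consequences

**Corollary 3 (vMF and Bingham errors are impossible).** *Suppose $\tau_T\to\tau\in(0,\infty)$. The best worst-case mean resultant length $\frac1T\sum_t\mathbb E\langle x_t,y_t\rangle$ tends to $e^{-d\tau/2}$.*

*For every fixed $\kappa>0$ and all large $T$, no $\rho$-zCDP mechanism gives every $y_t$, conditionally on the stream, the density proportional to $e^{\kappa\langle x_t,y\rangle}$. The same holds for $e^{\kappa\langle x_t,y\rangle^2}$.*

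This holds however the errors are correlated in time. A single vMF release is private, so the obstruction comes from the length of the stream.

**Corollary 4 (Small errors).** *If $\tau_T\to0$, the minimax value of $\frac1T\sum_t\mathbb E\,\angle(x_t,y_t)^2$ is $(1+o(1))\,d\,\tau_T$.*

**Corollary 5 (Counting).** *Let $S_t$ be the running count of a bit stream, with adjacency given by flipping one bit. Let $\ell:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. Every sequence of $\rho$-zCDP mechanisms satisfies*

$$\liminf_{T\to\infty}\ \sup_{\text{streams}}\ \frac1T\sum_t\mathbb E\,\ell\big(|y_t-S_t|/\sigma_T\big)\ge\mathbb E\,\ell(|Z|),\qquad Z\sim\mathcal N(0,1).$$

The Gaussian square-root mechanism has error variance at most $\gamma_T^2/(2\rho)=(1+o(1))\sigma_T^2$. It therefore attains this bound for every such loss of polynomial growth, convex or not.

## 6 Conclusion

Hiding turns in a long stream forces Brownian noise on the released directions, and BTM adds asymptotically no more than is forced. The converse is asymptotic, and we give no rate. It uses the Rényi guarantee at orders arbitrarily close to one, so it does not cover a single fixed order or $(\varepsilon,\delta)$-DP. Theorem 1 holds on all compact connected Lie groups. Whether it is optimal for every loss on the full attitude in a group of higher rank remains open.

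## A Appendix

### A.1 Proof of Theorem 1

**Error law.** The group $G^b$ is unimodular, so its Laplacian is $\sum_{i,i',k}\Sigma_{ii'}e_k^{(i)}e_k^{(i')}$. Here $e_k^{(i)}$ are orthonormal right-invariant fields on the $i$-th copy of $G$. Since $\Sigma_{ii}=1$, each coordinate of $Z^{j,r}$ has the law of $B_{\tau/L}$.

Move the $L$ noise factors of $\hat P_t$ to the left. This conjugates each by a deterministic element, which preserves their laws and their independence. Their product has the law of $B_\tau$, and the remaining factors telescope to $P_t$.

**Privacy.** Pad the stream with identities. The output is a function of the independent vectors

$$\big(Z^{j,r}_i\,P_r^{-1}P_{r+ib^{L-j}}\big)_{0\le i<b}.$$

Changing one turn affects at most one vector per level. In that vector, the data factors with $i\ge i_0$ are all multiplied on the left by the same $a=\exp\xi$, where $|\xi|\le\theta$.

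Right translations are isometries. We are therefore comparing Brownian motions started at the identity and at $(e,\dots,e,a,\dots,a)$. The indicator vector $v$ of $\{i\ge i_0\}$ is $\Phi$ times a column of $\Phi$, and $\Sigma\succeq\Phi\Phi^\top/\gamma_b$. Hence $v^\top\Sigma^{-1}v\le\gamma_b^2$, and the starting points are within distance $\theta\gamma_b$.

Apply (2) with $u=\tau/L$ and add over the levels. The last assertion follows from $L\gamma_b=(1+O(1/\ln b)+o(1))(\ln T)/\pi$. □

### A.2 Proof of Theorem 2

**Stable strings.** Let $G$ act measurably on a space $\Omega$, which may depend on $T$. For $\omega\in\Omega^T$ write

$$\omega^{s,a}=(\omega_1,\dots,\omega_{s-1},a\omega_s,\dots,a\omega_T).$$

A sequence of random strings of lengths $T\to\infty$ is *stable with step $\theta$* if, for every unit $\xi\in\mathfrak g$, integer $k\ge1$ and $\alpha>1$,

$$\Pr[\omega^{s,\exp(k\theta\xi)}\in E]\le\big(e^{\alpha k^2\rho}\Pr[\omega\in E]\big)^{1-1/\alpha}+o(1)\tag{3}$$

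uniformly in $s$ and $E$. Its *noise time* is $\lim\theta^2\sigma_T^2$.

The right side of (3) is concave in the probability. We may therefore average over $s$, with $E$ depending on $s$, and we may take mixtures. Stability also survives restricting to an interval, grouping consecutive letters into larger letters, and restricting to a closed connected subgroup.

**Regular convex sets.** Let $\mathcal V$ be a finite-dimensional orthogonal representation of $G$, on which $\mathfrak g$ acts by skew matrices. Put $\Delta=\sum_ke_k^2$ for an orthonormal basis of $\mathfrak g$, and $H_u=e^{u\Delta/2}=\mathbb EB_u$. This is a symmetric contraction that commutes with $G$. It maps every compact convex invariant set into itself.

Fix a unit $\xi_0\in\mathfrak g$ and let $\mathcal O=\{\pm\operatorname{Ad}_a\xi_0:a\in G\}$. A compact convex invariant set $K\subset\mathcal V$ is *regular* if, whenever $Q$ maximizes $\langle p,\cdot\rangle$ on $K$, there are finitely many $\mu_r\ge0$ and $\beta_r\in\mathcal O$ with

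$$-\langle p,\xi^2Q\rangle=\sum_r\mu_r\langle\beta_r,\xi\rangle^2\quad\text{for all }\xi\in\mathfrak g.\tag{4}$$

The left side is always nonnegative, so regularity is automatic when $G$ is a circle. If $K$ is regular then so is $H_uK$, because $\langle p,\xi^2H_uQ\rangle=\langle H_up,\xi^2Q\rangle$.

**Proposition 6.** *Let $\omega$ be stable with noise time $\tau\in(0,\infty)$. Let $K$ be a fixed regular set, and let $F:\Omega\to K$ be measurable and equivariant, possibly depending on $T$. Then*

$$\mathbb E\operatorname{dist}\Big(\frac1T\sum_tF(\omega_t),\ H_\tau K\Big)\longrightarrow0.$$

Appendix B proves this proposition. We now deduce Theorem 2.

**Privacy gives stability.** Put $\omega_t=(x_t,y_t)$, with $G$ acting on the first coordinate. For $a=\exp(k\theta\xi)$, form $g'$ by replacing $g_s$ with $P_{s-1}^{-1}aP_{s-1}g_s$. This takes $k$ adjacent steps and replaces $P_t$ by $aP_t$ for $t\ge s$.

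The $P_t$ are independent and Haar distributed, so $g'$ has the law of $g$. Thus $(x(g'),\mathcal M(g'))$ has the law of $\omega$, while $(x(g'),\mathcal M(g))=\omega^{s,a}$. Apply (1) conditionally on $g$, and then Jensen's inequality, to obtain (3).

**Features.** By Stone–Weierstrass we may assume $\ell(x,y)=\sum_{k\le m}f_k(x)\psi_k(y)$. Here the $f_k$ lie in the space $\mathcal P\subset L^2(X)$ of polynomials of some bounded degree. Let $\operatorname{ev}(x)\in\mathcal P$ represent evaluation at $x$, and put

$$F(x,y)=(\psi_k(y)\operatorname{ev}(x))_{k\le m},\qquad K=\operatorname{conv}F(X\times\mathcal Y).$$

Then $F$ is equivariant, and $\ell$ is a linear function of $F$.

Let $\mathcal O$ consist of the unit generators of plane rotations, or of the unit imaginary quaternions. For a unit tangent vector $v$ at $x$ we have $\langle v,\xi x\rangle=\langle\beta,\xi\rangle$, where $\beta=vx^\top-xv^\top$ or $\beta=v\bar x$ respectively. In both cases $\beta\in\mathcal O$.

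A maximizer of $\langle p,\cdot\rangle$ on $K$ is a convex combination of maximizers of the form $F(x,y)$. At each of these the gradient of $\langle p,F(\cdot,y)\rangle$ vanishes. Hence $-\langle p,\xi^2F(x,y)\rangle$ is minus its Hessian evaluated at $\xi x$. Diagonalizing this negative semidefinite Hessian gives (4), so $K$ is regular.

**Part (a).** Proposition 6 yields

$$\mathbb E\Big(\min_{z,y}\ell_\tau(z,y)-\frac1T\sum_t\ell(x_t,y_t)\Big)_+\to0.\tag{5}$$

The heat operator is invertible on polynomials. So for any $\eta>0$ there is a polynomial $f$ such that $\mathbb Ef(B_\tau z)$ is within $\eta$ of $\min_y\ell_\tau(z,y)$ for all $z$.

Apply (5) to $\ell-f$, for which the minimum is at least $-\eta$. The $x_t$ are independent and uniform, so $\frac1T\sum_tf(x_t)$ converges in mean to $\int f\ge r_\tau(\ell)-\eta$. Let $\eta\to0$.

**Part (b).** Consider the laws of $(B_\tau z,y)$, where $z$ is uniform and $B_\tau$ is independent of $(z,y)$. They form a weakly compact convex set, on which the minimum expected loss is $r_\tau(\ell)$. Part (a) holds for every $\ell$, so by Hahn–Banach every limit law lies in this set. Symmetry of the heat kernel gives the stated Markov chain.

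**Part (c).** Apply the Bayes rule to $\hat P_to$, and use Theorem 1 and the continuity of $r_\tau$ in $\tau$. For an angular loss, the rule can move an optimal angle in a uniformly random direction. Its risk is then the same for every stream, and (a) supplies the matching lower bound. □

### A.3 Proof of Corollary 3

Let $Z_n$ be the zonal harmonic of degree $n$, normalized by $Z_n(1)=1=\max|Z_n|$. For $\ell=-Z_n(\langle x,y\rangle)$ we have $r_\tau(\ell)=-e^{-n(n+d-1)\tau/2}$. The case $n=1$ gives the first claim. In general, Theorem 2 gives

$$\limsup_T\frac1T\sum_t\mathbb EZ_n(\langle x_t,y_t\rangle)\le e^{-n^2\tau/2}.$$

Rodrigues' formula states that

$$\int_{-1}^1f(r)Z_n(r)(1-r^2)^{d/2-1}dr=\frac{\Gamma(d/2)}{2^n\Gamma(n+d/2)}\int_{-1}^1f^{(n)}(r)(1-r^2)^{n+d/2-1}dr.$$

For $f=e^{\kappa r}$ we have $f^{(n)}\ge\kappa^ne^{-\kappa}$. For $f=e^{\kappa r^2}$ and even $n$ we have $f^{(n)}\ge\kappa^{n/2}$. In both cases $\mathbb EZ_n\ge e^{-O(n\ln n)}$ for even $n$. This contradicts the upper bound for one sufficiently large $n$. □

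### A.4 Proof of Corollary 4

Theorem 1 gives the upper bound, since $\mathbb E\,\angle(x,B_ux)^2\sim du$ as $u\to0$.

For the lower bound, use Haar turns. Fix $\lambda>0$ and $\eta\in(0,1/2)$, and put $m=\lfloor\lambda/\sqrt{\tau_T}\rfloor$. For an oriented plane $\Pi$, let $\arg x$ be the polar angle of the projection of $x$ to $\Pi$. Let $w(y)$ be the indicator that the projection of $y$ has squared norm at least $1-\eta$.

In both settings, some unit $\xi$ generates a circle subgroup that rotates $\Pi$ at unit speed. So the string $(w(y_t),e^{im(\arg x_t-\arg y_t)})$ is stable for the unit circle, with step $m\theta$ and noise time $\lambda^2$. Apply Proposition 6 with $F(w,z)=(w,wz)$ and $K=\{(w,z):|z|\le w\le1\}$:

$$\frac1T\sum_t\mathbb E\,w(y_t)\big[1-\cos m(\arg x_t-\arg y_t)\big]\ge(1-e^{-\lambda^2/2})\frac1T\sum_t\mathbb Ew(y_t)-o(1).\tag{6}$$

Average over uniformly random $\Pi$, using bounded convergence. The number $p=\mathbb E_\Pi w(y)>0$ does not depend on $y$. For large $m$ and all $x,y$ at angle $r$,

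$$\mathbb E_\Pi\,w(y)\big[1-\cos m(\arg x-\arg y)\big]\le\frac{p\,m^2r^2}{2d(1-2\eta)}.$$

For $r\le r_0(\eta)$ this follows from $1-\cos z\le z^2/2$ and Taylor's formula. Indeed, given $w(y)=1$, the gradient of $\arg$ at $y$ is isotropic and has squared norm at most $1/(1-\eta)$. For $r>r_0(\eta)$ the left side is at most $2p$, which suffices for large $m$.

Combining this with (6), the mean squared angle is at least

$$d\,\tau_T(1-2\eta)\,\frac{2(1-e^{-\lambda^2/2})-o(1)}{\lambda^2}.$$

Let $\lambda,\eta\to0$. □

### A.5 Proof of Corollary 5

By monotone convergence, assume that $\ell$ is bounded, and hence uniformly continuous. Split time into blocks of length $m=\lceil\sqrt{\ln T}\rceil$. Each block has an independent uniform number of ones in $\{0,\dots,m\}$, placed first. Fix $\lambda>0$, choose $r\in\{1,\dots,m\}$ uniformly, and put

$$\omega_j=(S_{jm}-y_{(j-1)m+r})/\sigma_T\pmod\lambda.$$

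Changing one block's count by $\pm k$ leaves the allowed range with probability at most $k/(m+1)$. Otherwise it flips $k$ bits, and the resulting sub-probability law of the stream is dominated by the original law. By (1), $\omega$ is stable on $\mathbb R/\lambda\mathbb Z$, with step $1/\sigma_T$ and noise time $1$.

Apply Proposition 6 with trigonometric features, as in (5), to the loss $\ell(\operatorname{dist}(\cdot,\lambda\mathbb Z))$. Since $m=o(\sigma_T)$, the lower limit in the corollary is at least

$$\min_{|a|\le\lambda/2}\mathbb E\,\ell(\operatorname{dist}(a+Z,\lambda\mathbb Z)).$$

When $|Z|\le\lambda/4$, this distance is at least $\min(|a+Z|,\lambda/4)$. Also, $|a+Z|$ stochastically dominates $|Z|$. Let $\lambda\to\infty$. □

## B Supporting Results

This appendix proves Proposition 6. The argument is run first for circles and then for general $G$. The circle case is invoked only in the second half of Lemma 8, which circles do not need.

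### B.1 The martingale of block averages

It suffices to prove the conclusion with $H_{\tau'}K$ in place of $H_\tau K$, for each fixed $\tau'\in(0,\tau)$. Put $\Psi=\operatorname{dist}(\cdot,H_{\tau'}K)$. This function is convex, $G$-invariant and 1-Lipschitz.

Let $A$ be the $b\times b$ discrete Hilbert transform:

$$A_{ii}=0,\qquad A_{ii'}=\frac1b\cot\frac{\pi(i'-i)}b\quad(i\ne i').$$

It is circulant and antisymmetric. Its eigenvalues are $0$ on constants and $\sqrt{-1}\,(1-2r/b)$ for $0<r<b$, so $\|A\|\le1$. The mean over $i$ of $\nu(i)=\sum_{i'>i}A_{ii'}$ is

$$\bar\nu=\sum_{0<r<b/2}\Big(1-\frac{2r}b\Big)\frac1b\cot\frac{\pi r}b=\frac{\ln b}\pi+O(1).$$

Fix $b$ so large that

$$c:=\sqrt{2\rho\tau}\,\frac{\pi\bar\nu}{\ln b}>\sqrt{2\rho\tau'}.\tag{7}$$

Fix also $R\ge1$ and a large integer $n$. Constants $C$ do not depend on $R$, $n$ or $T$.

We may assume $T=b^L$ with $n^2\mid L$. To see this, take the largest such $b^L\le T/\ln T$, cut the string into intervals of that length, and choose one at random. The discarded remainder is a vanishing fraction, the noise time is unchanged, and $\Psi$ is convex. After this reduction, $\theta L\bar\nu\to c$.

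Choose $s$ uniformly, independently of $\omega$. The *level-$j$ block* is the $b$-adic interval of length $b^{L-j}$ containing $s$. Let $\mathcal F_j$ be generated by $\omega$ and this block. Let $M_j$ be the average of $F(\omega_t)$ over the block. Then $(M_j)$ is a martingale in $K$. Put

$$v_j(\varphi)=\mathbb E[\langle\varphi,M_{j+1}-M_j\rangle^2\mid\mathcal F_j],\qquad v_j=\mathbb E[|M_{j+1}-M_j|^2\mid\mathcal F_j].$$

We have $\mathbb E\sum_jv_j\le C$. Each of the $b$ child averages is within $\sqrt{bv_j}$ of $M_j$.

### B.2 Detecting a turn

**Lemma 7.** *Fix a unit $\xi\in\mathfrak g$. For deterministic vectors with $|\varphi_j|\le R$, put*

$$D=\frac1L\sum_{j<L}\langle\varphi_j,\xi M_j\rangle,\qquad U=\sum_{j<L}v_j(\varphi_j).$$

*Then $(2D-U/\tau'-1)_+\to0$ in probability.*

*Proof.* Suppose that the event $2D-U/\tau'>1+\eta$ has probability bounded below along a subsequence. On this event $1/2<D\le CR$ and $U\le\tau'(D^2-\eta)$. Partitioning the range of $D$ gives $D_0,p_0>0$ such that, along a further subsequence,

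$$\Pr[D\ge D_0,\ U\le\tau'D_0^2]\ge p_0.$$

By (7), we can fix $U_0$ and $\alpha>1$ with $\tau'D_0^2<U_0$ and $\alpha\rho<c^2D_0^2/(2U_0)$.

**The test.** Fix an integer $k$ and $\gamma>0$. Let $a_j(i)$ be the average of $\langle\varphi_j,F(\omega_t)\rangle$ over the $i$-th child of the level-$j$ block. Let $i_j$ index the child containing $s$, and put $\lambda_j=Aa_j$. With clipping to $[-\gamma,\gamma]$, define

$$\Lambda=\sum_{j<L}\Big[\operatorname{clip}\lambda_j(i_j)-\frac1b\sum_i\operatorname{clip}\lambda_j(i)\Big].$$

The summands are martingale differences bounded by $2\gamma$. Their conditional variances are at most $|\lambda_j|^2/b\le v_j(\varphi_j)$. Hence $\mathbb E\Lambda^2\le CR^2$, and the inequality of Freedman (1975) gives, for $z>0$,

$$\Pr[\Lambda\ge z,\ U\le U_0]\le\exp\Big(-\frac{z^2}{2U_0+4\gamma z}\Big).\tag{8}$$

**The effect of a turn.** Primes denote the same quantities computed from $\omega^{s,\exp(k\theta\xi)}$. Implied constants here may depend on $k,\gamma,R$. The difference $a_j'(i)-a_j(i)$ is zero for $i<i_j$ and $O(\theta)$ for $i=i_j$. For $i>i_j$ it equals

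$$k\theta\langle\varphi_j,\xi M_j\rangle+O(\theta\sqrt{v_j}+\theta^2).$$

Since $\theta=O(1/L)$, it follows that $\sqrt{U'}\le\sqrt U+o(1)$. Since $A$ has zero diagonal,

$$\lambda_j'(i_j)-\lambda_j(i_j)=k\theta\,\nu(i_j)\langle\varphi_j,\xi M_j\rangle+O(\theta\sqrt{v_j}+\theta^2).$$

We sum this over $j$, noting three facts.

- The error terms have total expectation $O(\theta\sqrt L+\theta^2L)=o(1)$.
- Replacing $\nu(i_j)$ by $\bar\nu$ changes the sum by a martingale of variance $O(\theta^2L)=o(1)$.
- If $\max_i|\lambda_j(i)|>\gamma/2$, then $v_j(\varphi_j)\ge\gamma^2/(4b)$. The expected number of such levels is $O(1)$, and each contributes $O(\theta)$ to $\Lambda'-\Lambda$. At all other levels, for large $T$, clipping is inactive on both strings and the centering terms vanish.

Consequently $\Lambda'-\Lambda-kcD\to0$ in probability.

**The contradiction.** Chebyshev's inequality gives $z_0$, independent of $k,\gamma,T$, with $\Pr[\Lambda\le1-z_0]\le p_0/2$. Take $k$ large and $z=kcD_0-z_0$. Along the subsequence,

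$$\liminf\Pr[\Lambda'\ge z,\ U'\le U_0]\ge p_0/2.$$

Apply (3) and (8), and let $\gamma\to0$:

$$\frac{p_0}2\le\exp\Big[\Big(1-\frac1\alpha\Big)\Big(\alpha k^2\rho-\frac{(kcD_0-z_0)^2}{2U_0}\Big)\Big].$$

The right side tends to zero as $k\to\infty$, a contradiction. □

### B.3 Changing the axis between scales

Divide the levels $0,\dots,L-1$ into consecutive *epochs* $J_0,\dots,J_{n-1}$ of equal length. For a set $J$ of levels and a unit $\xi$, define

$$Y_J(\xi)=\max_{|\varphi|\le R}\sum_{j\in J}\Big[\frac2L\langle\varphi,\xi M_j\rangle-\frac{v_j(\varphi)}{\tau'}\Big],\qquad Y_i^*=\max_{\xi\in\mathcal O}Y_{J_i}(\xi).$$

We have $0\le Y_J\le CR|J|/L$. The function $Y_J$ is even and $CR$-Lipschitz in $\xi$. Substituting $a\varphi$ for $\varphi$ shows that

$$Y_J(\xi)\text{ computed on }a^{-1}\omega\quad\text{equals}\quad Y_J(\operatorname{Ad}_a\xi)\text{ computed on }\omega.\tag{9}$$

**Lemma 8.** $\ \limsup_T\mathbb E\big(\sum_iY_i^*-1\big)_+\le CR/n$.

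*Proof.* Delete the last $L/n^2$ levels of each epoch, and let $Y_i^\circ$ denote $Y_J$ for what remains of $J_i$. Then $Y_{J_i}\le Y_i^\circ+CR/n^2$. Call $(\xi_i)\in\mathcal O^n$ *safe* if

$$\mathbb E\Big(\sum_iY_i^\circ(\xi_i)-1\Big)_+\to0.$$

By the Lipschitz bound and a finite net in $\mathcal O^n$, it suffices to show that every tuple is safe.

**Constant tuples are safe.** Apply Lemma 7 with $\varphi_j=0$ on deleted levels and $\varphi_j$ constant on the rest of each epoch. Let these $n$ constants range over a finite $\eta$-net of the ball of radius $R$. Passing from the net to the ball costs at most $CR\eta(1+\sum_jv_j)$, whose mean is at most $CR\eta$. Let $\eta\to0$, and use the boundedness of the $Y_i^\circ$.

For a circle, $\mathcal O=\{\pm\xi_0\}$, and the lemma follows by evenness. Sections B.4 and B.5 then prove Proposition 6 for circles of any length. We use that case from now on.

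**A consequence of the circle case.** Let $(w_l)$ be stable for a circle $\mathbb T$, with noise time $u>0$. Let $h\ge0$ be a function of a letter. Suppose that the functions $a\mapsto h(a^{-1}w)$ on $\mathbb T$ are bounded and Lipschitz, uniformly in $w$ and $T$. Then, for each $a\in\mathbb T$,

$$\mathbb E\big(\operatorname{avg}_lh(a^{-1}w_l)-C_u\operatorname{avg}_lh(w_l)\big)_+\to0,\tag{10}$$

where $C_u$ is the ratio of the maximum to the minimum of the time-$u$ heat kernel on $\mathbb T$.

To prove this, let $F(w)$ be the Fejér mean of degree $m$ of $a\mapsto h(a^{-1}w)$. It is equivariant under translations. It takes values in a fixed compact convex invariant set of nonnegative trigonometric polynomials. After applying $H_u$, each of these satisfies $\max\le C_u\min$. Apply Proposition 6 and then let $m\to\infty$. The Fejér error tends to zero uniformly, which proves (10).

**Rotating the end of a safe tuple.** Let $(\xi_i)$ be safe, let $1\le r<n$, and let $a$ belong to a circle subgroup $\mathbb T\subset G$. We show that the tuple stays safe when $\operatorname{Ad}_a$ is applied to the entries with $i\ge r$.

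Put $j_1=rL/n$ and $j_0=j_1-L/n^2$. The level-$j_0$ block consists of $b^{L/n^2}$ blocks of level $j_1$. Regard their substrings as letters $w_l$. This new string is stable for $\mathbb T$, with noise time $u=\tau/n^4$.

For $z\in[0,CR]$, let $h_z(w)$ be the average, over positions $s$ inside the substring $w$, of

$$\Big(z+\sum_{i\ge r}Y_i^\circ(\xi_i)-1\Big)_+.$$

This depends only on $w$. By (9), $h_z(a^{-1}w)$ is the same expression with the axes rotated by $\operatorname{Ad}_a$. In particular $h_z$ satisfies the hypotheses of (10).

Since $h_z$ is 1-Lipschitz in $z$, a finite net shows that (10) holds with a supremum over $z$ inside the expectation. We may therefore substitute $z=\sum_{i<r}Y_i^\circ(\xi_i)$, which is $\mathcal F_{j_0}$-measurable. The averages in (10) then become conditional expectations given $\mathcal F_{j_0}$. So the expected excess of the rotated tuple is at most $C_u$ times that of the original, plus $o(1)$. The rotated tuple is safe.

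Every element of $G$ lies in a torus, and so is a finite product of elements of circle subgroups. Repeating the rotation for $r=1,\dots,n-1$, and using evenness, reaches every tuple in $\mathcal O^n$ from a constant one. □

### B.4 From variance to heat smoothing

**Lemma 9.** *Let $N\in K$ and $0\le u\le1$. Let $\delta$ be a mean-zero random vector with $N+\delta\in K$, such that*

$$\mathbb E\langle\varphi,\delta\rangle^2\ge u\big(\langle\varphi,\xi N\rangle^2-|\varphi|^2/R^2\big)\quad\text{for all }\varphi\in\mathcal V,\ \xi\in\mathcal O.\tag{11}$$

*Then, for $0<\eta<1$ and with $C$ independent of $\eta$,*

$$\mathbb E\Psi(H_u(N+\delta))\ge(1-Cu)\Psi(N)-Cu\Big(\eta+\frac1{\eta^2R^2}\Big)-C_\eta\big(\mathbb E|\delta|^3+u\,\mathbb E|\delta|+u^2\big).$$

*Proof.* We may assume $\Psi(N)>0$. Write $N=Q+\Psi(N)p$, where $Q$ is the nearest point of $H_{\tau'}K$ and $|p|=1$. The point $Q$ maximizes $\langle p,\cdot\rangle$ on this invariant set, so $\langle p,\xi Q\rangle=0$ for all $\xi$. Since $\xi$ is skew, also $\langle p,\xi N\rangle=0$.

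Define operators $q,\tilde q$ on $\mathfrak g$ by

$$\langle\xi,q\zeta\rangle=-\langle p,\xi\zeta Q\rangle,\qquad\langle\xi,\tilde q\zeta\rangle=-\langle p,\xi\zeta N\rangle=\langle\xi,q\zeta\rangle+\Psi(N)\langle\xi p,\zeta p\rangle.$$

They are symmetric because $\langle p,[\xi,\zeta]Q\rangle=0$. Moreover, $0\preceq q\preceq\tilde q$ and $\operatorname{tr}\tilde q\le\operatorname{tr}q+C\Psi(N)\le C$.

Put $S=\tilde q+\eta I$. Define a random $\zeta\in\mathfrak g$ by $\langle S\zeta,\xi\rangle=\langle p,\xi\delta\rangle$ for all $\xi$. Then $|\zeta|\le C|\delta|/\eta$.

By invariance, $\Psi(w)\ge\langle p,e^\zeta w-Q\rangle$ for every $w$. Take $w=H_u(N+\delta)$ and expand:

$$e^\zeta w=N+\delta+\zeta N+\zeta\delta+\tfrac12\zeta^2N+\tfrac u2\Delta N+O_\eta(|\delta|^3+u|\delta|+u^2).$$

Pair with $p$ and take expectations. The terms $\delta$ and $\zeta N$ contribute zero. The next two contribute $\mathbb E\langle\zeta,(S-\frac12\tilde q)\zeta\rangle\ge\frac12\mathbb E\langle\zeta,q\zeta\rangle$. Up to the stated $C_\eta$ remainder, we obtain

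$$\mathbb E\Psi(w)\ge\Psi(N)+\tfrac12\mathbb E\langle\zeta,q\zeta\rangle-\tfrac u2\operatorname{tr}\tilde q.\tag{12}$$

For $\beta\in\mathcal O$, put $\varphi=-(S^{-1}\beta)p$. Then

$$\langle\varphi,\delta\rangle=\langle\beta,\zeta\rangle,\qquad|\varphi|\le C/\eta,\qquad\langle\varphi,\beta N\rangle=-1+\eta\langle\beta,S^{-1}\beta\rangle.$$

So (11) gives

$$\mathbb E\langle\beta,\zeta\rangle^2\ge u\big(1-2\eta\langle\beta,S^{-1}\beta\rangle-C\eta^{-2}R^{-2}\big).$$

By regularity, $q=\sum_r\mu_r\beta_r\beta_r^\top$ with $\mu_r\ge0$ and $\beta_r\in\mathcal O$. Summing with these weights gives

$$\mathbb E\langle\zeta,q\zeta\rangle\ge u\big(\operatorname{tr}q-2\eta\operatorname{tr}(qS^{-1})-C\eta^{-2}R^{-2}\big).$$

Finally $\operatorname{tr}(qS^{-1})\le\dim\mathfrak g$. Substitute into (12). □

### B.5 Proof of Proposition 6

Let $m_i=M_{iL/n}$, and let $\mathbb E_i$ denote expectation given $\mathcal F_{iL/n}$.

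**Stopping within an epoch.** For $j\in J_i$, let $\chi_j$ be the indicator that $\sum_{j'\in J_i,\,j'\le j}v_{j'}\le n^{-3/4}$. It is $\mathcal F_j$-measurable and nonincreasing within the epoch. Put

$$\delta_i=\sum_{j\in J_i}\chi_j(M_{j+1}-M_j).$$

Then $m_i+\delta_i$ is the martingale at a stopping time, so it is a conditional expectation of $m_{i+1}$. The squared increments of $\delta_i$ sum to at most $bn^{-3/4}$. The square-function inequality (Burkholder, 1973) bounds the third moment by a constant times the $3/2$ power of this bound. Thus $\mathbb E|\delta_i|^3\le Cn^{-9/8}$ and $\mathbb E|\delta_i|\le Cn^{-3/8}$.

Call an epoch *stopped* if some $\chi_j$ in it vanishes. The expected number of stopped epochs is at most $Cn^{3/4}$.

**The noise time of an epoch.** Put

$$I_i=\mathbb E_i\Big[Y_i^*+\frac{CR}n\mathbf 1\{J_i\text{ is stopped}\}\Big].$$

For $|\varphi|\le R$ and $\xi\in\mathcal O$, the martingale property gives

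$$\frac2n\langle\varphi,\xi m_i\rangle-\frac{\mathbb E_i\langle\varphi,\delta_i\rangle^2}{\tau'}=\mathbb E_i\sum_{j\in J_i}\Big[\frac2L\langle\varphi,\xi M_j\rangle-\frac{\chi_jv_j(\varphi)}{\tau'}\Big]\le I_i.\tag{13}$$

Define $u_i=\tau'(2/n-I_i)_+\le2\tau'/n$. Conditionally on $\mathcal F_{iL/n}$, the triple $(m_i,\delta_i,u_i)$ satisfies (11). Indeed, when the right side of (11) is positive, the vector $\varphi/\langle\varphi,\xi m_i\rangle$ has norm at most $R$, and (13) applies to it.

The martingale differences $Y_i^*-\mathbb E_iY_i^*$ are bounded by $CR/n$, so their sum has $L^2$ norm at most $CR/\sqrt n$. Put $U_i=u_0+\dots+u_{i-1}$, and note that $U_n\ge\tau'(2-\sum_iI_i)$. Lemma 8 and the bound on stopped epochs now give

$$\mathbb E(\tau'-U_n)_+\le\tau'\,\mathbb E\Big(\sum_iI_i-1\Big)_+\le CRn^{-1/4}+o(1).\tag{14}$$

**Iteration.** Put $N_i=H_{U_i}m_i\in K$. Condition (11) is preserved when $H_{U_i}$ is applied to both $m_i$ and $\delta_i$, because $H_{U_i}$ is a symmetric contraction commuting with $\mathfrak g$. By Jensen's inequality,

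$$\mathbb E_i\Psi(N_{i+1})\ge\mathbb E_i\Psi\big(H_{u_i}(N_i+H_{U_i}\delta_i)\big).$$

Lemma 9 therefore yields

$$\mathbb E\Psi(N_{i+1})\ge\Big(1-\frac Cn\Big)\mathbb E\Psi(N_i)-\frac Cn\Big(\eta+\frac1{\eta^2R^2}\Big)-C_\eta n^{-9/8}.$$

If $U_n\ge\tau'$, then $N_n\in H_{\tau'}K$. In general, $\Psi(N_n)\le C(\tau'-U_n)_+$. At the other end, $N_0=\frac1T\sum_tF(\omega_t)$. Iterating over the $n$ epochs and using (14),

$$\limsup_T\mathbb E\Psi\Big(\frac1T\sum_tF(\omega_t)\Big)\le C\Big(Rn^{-1/4}+\eta+\frac1{\eta^2R^2}\Big)+C_\eta n^{-1/8}.$$

By the reduction in B.1, this bound holds for the original string for every large $n$. Let $n\to\infty$, then $R\to\infty$, then $\eta\to0$, and finally $\tau'\uparrow\tau$. □
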